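# Phantom Crowds: When Estimating the Density Changes a Mean Field Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms for continuous mean field games (MFGs) with local congestion replace the population density by an estimate, and then measure exploitability against that estimate. We show that a population far from equilibrium can pass this test exactly, with infinitely many samples and arbitrarily fine resolution. Our example is a strictly monotone game with two identical rooms, a sufficiently steep power congestion cost, a Gaussian kernel, and isotropic Gaussian noise proportional to the bandwidth. For every bandwidth-to-noise ratio and all large dimensions $d$, the estimated game has exact equilibria that put at most $e^{-cd}$ of the population in one room, instead of one half. Maximum likelihood over trigonometric exponential families can fail in the same way. For $d\ge2$, every bounded kernel has spurious equilibria under a suitable noise. We then characterize the kernels for which measured exploitability and smoothing bias bound the error of the estimate, for all strictly increasing congestion costs and all population-independent dynamics with bounded transition densities. They are exactly the resolvents of symmetric Lévy processes.

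## 1 Introduction

Mean field games [Lasry and Lions, 2007; Huang et al., 2006] describe large populations through one representative agent and a distribution. In models of congestion and exploration, the reward depends on the **density at the agent's own location**. A simulator in a continuous space does not supply this density, so a learning algorithm must estimate it.

Magnino et al. [2025] compare two ways to do so. Their baselines convolve the population with a Gaussian kernel, and their algorithm DEDA-FP fits a normalizing flow by maximum likelihood. They warn that convolution may change the game. They also leave open how much their evaluation, an exploitability computed in the approximate environment, depends on the approximation.

One might expect only the usual smoothing bias. But the agents choose the distribution that the estimator sees, and they respond to its output. An estimator can therefore be exact at the true equilibrium and still create false ones. **We ask for which estimators a small measured exploitability means that the intended game has been solved.**

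> **Contributions.** We work in discrete time, with dynamics that do not depend on the population, and apply each estimator to the exact population law.
>
> **Gaussian smoothing can change the game.** With steep power congestion and Gaussian noise proportional to the bandwidth, it creates exact equilibria whose error persists as the bandwidth vanishes. In high enough dimension this happens however small the bandwidth is relative to the noise (Theorem 1).
>
> **The natural repairs also fail.** For $d\ge2$, every bounded kernel fails for some additive noise (Theorem 2). Exact maximum likelihood can fail over a model class that contains the true equilibrium (Theorem 3).
>
> **The reliable kernels can be identified.** A kernel gives an error bound in all games of our class if and only if it is a Lévy resolvent (Theorem 4). For learned densities, a loss adapted to the congestion cost gives a similar bound (Proposition 5).

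### 1.1 Related Work

Normalizing flows were used for MFGs by Perrin et al. [2021], and for non-stationary games by Magnino et al. [2025]. The error analysis in the latter assumes that rewards are Wasserstein-Lipschitz in the population, which local congestion generally is not. Nakamura and Saito [2026] analyze conditional gradient iterations for local couplings at the PDE level.

PDE theory usually regularizes a coupling $f(m)$ as $\rho*f(\rho*m)$, which preserves monotonicity; see Cardaliaguet [2017]. We study the **plug-in** coupling $f(\rho*m)$ used in learning. Kernels with negative Fourier modes are known to produce patterns, in ecology [Pigolotti et al., 2007] and in MFGs [Karuturi, 2026]. The Gaussian has no such mode. Our mechanism is nonlinear, and is closer to the observation that Gaussian smoothing can create maxima when $d\ge2$ [Carreira-Perpiñán and Williams, 2003].

Best responses to a likelihood fit appear in the Berk–Nash equilibria of Esponda and Pouzo [2016]. The link between resolvents and maximum principles is classical [Berg and Forst, 1975]. To our knowledge, the counterexamples and the characterization below are new.

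| Estimator | Congestion cost | Outcome when the true equilibrium is uniform |
|---|---|---|
| Gaussian kernel | $s^\beta$ with $\beta\le2$, or $\log(s+\epsilon)$ | no other equilibrium |
| Gaussian kernel | $s^\beta$, $\beta$ large | can fail with Gaussian noise |
| Bounded kernel, $d\ge2$ | $s^\beta$, $\beta$ large | fails for some noise |
| Maximum likelihood | $s^\beta$, $\beta$ large | can fail with Gaussian noise |
| Resolvent kernel | any strictly increasing | no other equilibrium |

*Table 1: Summary of the results.*

## 2 Non-stationary continuous MFGs with an estimated density

**Notations.** Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. The state space $\mathcal X=\mathbb T^d\times\{1,\dots,M\}$ consists of $M\ge1$ rooms. Integrals and densities on $\mathcal X$, or on a torus, refer to the uniform probability measure. A hat denotes a Fourier transform, equal to $1$ at the origin for probability laws.

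**Dynamics.** The horizon is $T$, the initial law is $\mu_0$, and $x_{t+1}\sim P_t(\cdot\,|\,x_t,a_t)$. In each game the transitions have uniformly bounded densities. In an **additive-noise game**, the action is a target $y_t\in\mathcal X$ and
$$x_{t+1}=y_t+h\xi_t ,$$
where the $\xi_t$ are independent copies of a vector $\xi$ with a bounded density on $\mathbb R^d$. With one room, this is the usual model $x_{t+1}=x_t+a_t+\epsilon_t$ with unrestricted actions.

**Policies.** A policy $\pi$ generates bounded densities $m^\pi=(m^\pi_1,\dots,m^\pi_T)$. We allow randomization and memory. This changes nothing below, since some Markov policy has the same state-action marginals.

**Rewards.** We write rewards as negative costs. The running costs $c_t$ are bounded and measurable, and are continuous in additive-noise games. The congestion cost $f:[0,\infty)\to\mathbb R$ is continuous and strictly increasing. For bounded nonnegative functions $G=(G_1,\dots,G_T)$, set
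$$J_G(\pi)=\mathbb E\sum_{t=0}^{T-1}\big[c_t(x_t,a_t)+f(G_{t+1}(x_{t+1}))\big],\qquad \mathcal E_G(\pi)=J_G(\pi)-\inf_{\pi'}J_G(\pi').$$

**Nash equilibrium.** An estimator $D$ maps densities to densities and is applied at each time.

**Definition 1.** A policy is a **true equilibrium** if $\mathcal E_{m^\pi}(\pi)=0$. Its **measured exploitability** is $\mathcal E_{Dm^\pi}(\pi)$. It is a **$D$-equilibrium** if this number is zero.

Let $\pi^*$ be a true equilibrium with densities $m^*$. Expanding the definitions gives the Lasry–Lions identity: for all $\pi$ and $G$,
$$\sum_t\int\big(f(G_t)-f(m^*_t)\big)(m^\pi_t-m_t^*)=\mathcal E_G(\pi)-\mathcal E_G(\pi^*)-\mathcal E_{m^*}(\pi)\le\mathcal E_G(\pi).\tag{1}$$
Taking $G=m^\pi$ shows that $m^*$ is unique.

**Definition 2.** The **two-room game** is the additive-noise game with $M=2$, $T=1$, $c_0=0$ and $f(s)=s^\beta$.

For every noise, its true equilibrium density is $m^*\equiv1$, so each room holds half of the population.

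## 3 Solving the Wrong Game

We proceed step by step, from the Gaussian kernel to general kernels and then to learned densities. A **kernel** is an even probability density $\rho$ on $\mathbb R^d$. It acts within each room by
$$K_hm(x)=\int_{\mathbb R^d}\rho(z)\,m(x-hz)\,dz .$$
Since $K_h1=1$, every kernel is exact at the true equilibrium of the two-room game.

**Theorem 1 (Gaussian kernel and Gaussian noise).** *Let $\rho$ be the standard Gaussian density.*

*(a) Fix $\theta>0$ and let $\xi\sim\mathcal N(0,\theta^{-2}I_d)$, so that the bandwidth is $\theta$ times the standard deviation of the noise. There are $d_0$ and $\beta_0$, depending on $\theta$, with the following property. For every $\beta\ge\beta_0$ there is $c>0$ such that, for all $d\ge d_0$ and along a sequence $h\to0$, the two-room game has a $K_h$-equilibrium in which the first room holds a fraction*
$$\alpha<\min\{1/2,\ e^{-cd}\}$$
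*of the population. The fraction $\alpha$ does not depend on $h$.*

*(b) For large $\theta$, one can take $d_0=8$.*

*(c) For $d=2$, there is a nondegenerate centered Gaussian $\xi$ for which the same holds for all large $\beta$, with some $\alpha<1/2$.*

The mechanism is a phantom crowd. The agents in the first room aim at a fine periodic pattern. Smoothing then puts the highest peaks of the estimate at points where the true density is almost as low as possible. Since congestion is steep, each agent mainly wants to avoid landing on those peaks. The targets that best avoid them form the pattern we started from.

**Theorem 2 (Other kernels).** *Suppose that $d\ge2$ and $\rho$ is bounded, or that $d\ge1$ and $|k|^2\hat\rho(k)\to0$ as $|k|\to\infty$. Then there is a noise $\xi$ with an even, bounded, compactly supported density for which the following holds for all large $\beta$. Along a sequence $h\to0$, the two-room game has $K_h$-equilibria in which the first room holds a fixed fraction $\alpha<1/2$.*

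### 3.1 Learned densities

Let $\mathcal G_h$ be the class of densities whose logarithm is, in each room, a trigonometric polynomial with frequencies $|k|\le1/h$. These are standard exponential families [Barron and Sheu, 1991]. They contain the uniform density, and as $h\to0$ they approximate every positive continuous density. Let $D_hm$ be the maximizer of $\int m\log G$ over $G\in\mathcal G_h$, when it exists.

**Theorem 3 (Maximum likelihood).** *There is $\sigma>0$ such that, for $\xi\sim\mathcal N(0,\sigma^2I_d)$, the conclusion of Theorem 1(a) holds with $D_h$ in place of $K_h$ and with $d_0=8$.*

Theorems 1–3 are proved in Appendices A–C.

## 4 On the reliability of measured exploitability

Call $\rho$ a **resolvent kernel** if $\hat\rho=1/(1+\psi)$, where $e^{-t\psi}$ is a characteristic function for every $t>0$. Equivalently, $\rho$ is the law of a symmetric Lévy process at an independent exponential time of mean one.

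**Theorem 4 (Characterization).** *For a kernel $\rho$, the following are equivalent. Here "game" means any game of Section 2 in dimension $d$ that has a true equilibrium.*

*(i) For every game, every $h>0$ and every policy $\pi$, the estimate $G=K_hm^\pi$ satisfies*
$$\sum_t\int\big(f(G_t)-f(m^*_t)\big)(G_t-m^*_t)\le\mathcal E_G(\pi)+\sum_t\big\|K_hf(m_t^*)-f(m_t^*)\big\|_\infty .\tag{2}$$

*(ii) For every game with $m^*\equiv1$ and every $h>0$, all $K_h$-equilibria satisfy $K_hm^\pi\equiv1$.*

*(iii) $\rho$ is a resolvent kernel.*

The proof is in Appendix D. The last term of (2) is the ordinary smoothing bias at the true equilibrium. The bound has no constant depending on the dimension, the noise or the steepness of $f$. Under (iii), $\hat\rho$ has no zeros, so the conclusion of (ii) also gives $m^\pi\equiv1$.

**A sharp threshold.** Consider the Matérn kernels, $\hat\rho(k)=(1+|k|^2)^{-s}$. For $0<s\le1$, the function $(1+|k|^2)^s-1$ is the exponent of a subordinated Brownian motion, so (2) holds. For $s>1$, Theorem 2 gives spurious equilibria already with additive noise. In dimension one, the borderline kernel is $e^{-|x|}/2$.

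Every Lévy exponent is $O(1+|k|^2)$. Hence no resolvent kernel is square integrable when $d\ge4$, and its sample version then has infinite variance under the uniform law. This is a reason to learn the density in high dimension, with a suitable loss.

Let $F'=f$, and define
$$\ell(G,m)=\int\big[Gf(G)-F(G)\big]-\int f(G)\,m,\qquad B(a,b)=F(a)-F(b)-f(b)(a-b).$$
This is the standard Bregman loss. For $f(s)=s^\beta$ it is the loss of Basu et al. [1998]. For $f=\log$ it reduces to the negative log-likelihood, up to a constant.

**Proposition 5.** *In every game with a true equilibrium, for all $\pi$ and $G$,*
$$\sum_t\int B(m_t^*,G_t)\le\mathcal E_G(\pi)+\sum_t\big[\ell(G_t,m^\pi_t)-\ell(m_t^*,m^\pi_t)\big].$$

*Proof.* Each bracket equals $\int B(m_t^*,G_t)-\int(f(G_t)-f(m_t^*))(m_t^\pi-m_t^*)$. Apply (1). ∎

If $G_t$ minimizes $\ell(\cdot,m^\pi_t)$ over a class containing $m^*_t$, then zero measured exploitability forces $G=m^*$. Theorem 3 shows that the likelihood does not have this property for steep powers.

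## 5 Examples

### 5.1 Games with movement costs

The failure is not tied to identical rooms or to a single time step. Take any additive-noise game with $f(s)=s^\beta$. For $\Lambda>0$, let $m^\Lambda$ be the equilibrium densities of its noise-free version with congestion cost $\Lambda s^\beta$. Appendix E shows that they exist and are continuous, and proves the next result.

**Proposition 6.** *Take a dimension, kernel, noise and exponent for which Theorem 1 or 2 applies. There is $\Lambda>1$ such that, for all $M$, $T$, $\mu_0$ and continuous $c_t$, along a sequence $h\to0$:*

1. *there are policies whose measured exploitability tends to zero and whose densities converge weakly to $m^\Lambda$;*
2. *the densities of any true equilibria converge in $L^{\beta+1}$ to $m^1$.*

For example, take a beach bar with one room, $T=1$ and a nonconstant cost $c_0(x,y)=V(y)$. Then $\Lambda(m^\Lambda)^\beta+V$ is constant where $m^\Lambda>0$. If $m^\Lambda=m^1$, this continuous density is constant where it is positive. It is then constant everywhere, which forces $V$ to be constant. So the two limits differ.

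### 5.2 Linear and entropic congestion

The density-dependent experiments of Magnino et al. [2025] use multiples of $s$ and $\log(s+\epsilon)$. These costs do not admit our two-room counterexample.

**Proposition 7.** *Let $\rho$ be Gaussian, and let $f(s)=s^\beta$ with $0<\beta\le2$, or $f(s)=\log(s+\epsilon)$ with $\epsilon>0$. If $m^*\equiv1$, then every $K_h$-equilibrium has $m^\pi\equiv1$.*

*Proof.* For a bounded density $m$, put $u=K_{h/\sqrt2}\,m$ and $w=K_{h/\sqrt2}\,u=K_hm$. If $f$ is concave and $sf(s)$ is strictly convex, Jensen's inequality gives
$$\int f(w)m\ge\int uf(u)\ge f(1)\ge\int f(w).$$
For $1\le\beta\le2$, we use $\int wm=\int u^2\ge1$ and $\int w^2\le\int u^2$ to get
$$\int w^\beta m\ge\Big(\int u^2\Big)^{\beta}\ge\Big(\int u^2\Big)^{\beta/2}\ge\int w^\beta .$$
In both cases $\int f(w)(m-1)>0$ unless $u\equiv1$, that is, unless $m\equiv1$. Now apply (1). ∎

## 6 Conclusion and Limitations

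**Conclusions.** An estimator can be exact at the equilibrium and still give a strictly monotone game false equilibria. For plug-in kernels, the error bound (2) holds in all our games exactly when the kernel is a resolvent. For learned densities, the training loss matters even when the model contains the truth.

**Limitations and future work.** Our counterexamples need a large exponent, which we have not made explicit. The dimension in Theorem 1(a) is very large when $\theta$ is small. The noise shrinks with the resolution, and this is essential for kernels. With a fixed bounded noise density $\eta$, we have $\|K_hm_t^\pi-m_t^\pi\|_1\le\|K_h\eta-\eta\|_1\to0$ uniformly in $\pi$.

We prove that false equilibria exist, but not that a typical training run finds them. Theorem 3 concerns an exponential family rather than the spline flows of DEDA-FP. The necessity in Theorem 4 uses general transitions, and we do not have a full characterization for additive noise alone. Continuous time and population-dependent dynamics are not treated.

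## References

- A. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.*, 1991.
- A. Basu, I. Harris, N. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 1998.
- C. Berg and G. Forst. *Potential Theory on Locally Compact Abelian Groups*. Springer, 1975.
- P. Cardaliaguet. The convergence problem in mean field games with local coupling. *Appl. Math. Optim.*, 2017.
- M. Carreira-Perpiñán and C. Williams. On the number of modes of a Gaussian mixture. *Scale-Space*, 2003.
- I. Esponda and D. Pouzo. Berk–Nash equilibrium: a framework for modeling agents with misspecified models. *Econometrica*, 2016.
- M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games. *Commun. Inf. Syst.*, 2006.
- S. Karuturi. Phase transitions in turnpike theory for mean-field games. arXiv:2605.20213, 2026.
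- J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2007.
- J. Luttinger and L. Tisza. Theory of dipole interaction in crystals. *Phys. Rev.*, 1946.
- L. Magnino, K. Shao, Z. Wu, J. Shen and M. Laurière. Solving continuous mean field games: deep reinforcement learning for non-stationary dynamics. *NeurIPS*, 2025.
- H. Nakamura and N. Saito. On the generalized conditional gradient method for mean field games with local coupling terms. arXiv:2601.18224, 2026.
- S. Perrin, M. Laurière, J. Pérolat, M. Geist, R. Élie and O. Pietquin. Mean field games flock! The reinforcement learning way. *IJCAI*, 2021.
- S. Pigolotti, C. López and E. Hernández-García. Species clustering in competitive Lotka–Volterra models. *Phys. Rev. Lett.*, 2007.

## A Periodic patterns

Let $L$ be a rational $r\times d$ matrix of rank $r$, with common denominator $N$. We use the bandwidths $h=1/(Nj)$, $j=1,2,\dots$. The map $\phi_h(x)=Lx/h \bmod 2\pi$ is then a surjective homomorphism from $\mathbb T^d$ to $\mathbb T^r$. Let $\Theta$ be the density of $L\xi\bmod2\pi$.

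For a probability measure $\nu$ on $\mathbb T^r$, let $\nu^h$ be the unique probability measure on $\mathbb T^d$ that is invariant under $\ker\phi_h$ and has image $\nu$. If $y\sim\nu^h$, the law of $y+h\xi$ is again invariant, so it has density $(\Theta*\nu)\circ\phi_h$. Its kernel estimate is $w_\nu\circ\phi_h$, where
$$\hat w_\nu(k)=\hat\rho(L^\top k)\,\hat\Theta(k)\,\hat\nu(k),\qquad k\in\mathbb Z^r.\tag{3}$$
The maximum likelihood estimate will have the same form with a different $w_\nu$ (Section B.3).

Against this estimate, an agent who aims at $y$ pays $g_\nu(\phi_h(y))$, where
$$g_\nu(x)=\int_{\mathbb T^r}w_\nu(x+z)^\beta\,\Theta(z)\,dz .$$
Call $\nu$ a **pattern of cost $\Lambda$** if it is supported on the minimizers of $g_\nu$ and $\min g_\nu=\Lambda$.

**Lemma 1.** *A pattern of cost $\Lambda$ gives, for each of these bandwidths, an equilibrium of the estimated two-room game with $\alpha=1/(1+\Lambda^{1/\beta})$.*

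*Proof.* Let a fraction $\alpha$ of the agents draw their targets from $\nu^h$ in the first room. Let the others draw them uniformly in the second. The estimate is $2\alpha\,w_\nu\circ\phi_h$ in the first room and $2(1-\alpha)$ in the second.

Every target in the first room costs at least $(2\alpha)^\beta\Lambda$, with equality on the support of $\nu^h$. Every target in the second costs $(2(1-\alpha))^\beta$. These two numbers agree for the stated $\alpha$. ∎

**Lemma 2.** *Let $\Theta$ be even, positive and continuous. Let $U=-U$ be a closed set whose interior contains all minimizers of $\Theta$, and let $\mathcal P_U$ be the set of even probability measures on $U$. Suppose that $\nu\mapsto w_\nu$ is continuous from $\mathcal P_U$ to $C(\mathbb T^r)$, and that each $w_\nu$ is an even probability density whose only maximizer is $0$. Then, for all large $\beta$, there is a pattern of cost $\Lambda>1$.*

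*Proof.* The set $\mathcal P_U$ is convex and weakly compact, so the functions $w_\nu$ form a compact family. Given an open neighborhood $V$ of $0$, there is therefore $\gamma\in(0,1)$ such that $w_\nu\le\gamma w_\nu(0)$ outside $V$, for all $\nu$. By equicontinuity, $w_\nu\ge\sqrt\gamma\,w_\nu(0)$ on a neighborhood of $0$ that does not depend on $\nu$.

Put $Z_\nu=\int w_\nu^\beta$. The density $w_\nu^\beta/Z_\nu$ gives mass $O(\gamma^{\beta/2})$ to the complement of $V$. Hence $g_\nu/Z_\nu\to\Theta$ as $\beta\to\infty$, uniformly on $\mathbb T^r$ and in $\nu$. For large $\beta$, all minimizers of $g_\nu$ thus lie in $U$, for every $\nu\in\mathcal P_U$.

Assign to $\nu$ the set of even probability measures supported on the minimizers of $g_\nu$. Since $g_\nu$ is even, this is a nonempty convex subset of $\mathcal P_U$. The graph is closed because $\nu\mapsto g_\nu$ is continuous in the uniform norm. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is a pattern.

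Each $w_\nu$ is nonconstant with mean one, so $\inf_\nu w_\nu(0)>1$ by compactness. Equicontinuity gives $\inf_\nu Z_\nu\to\infty$. Therefore $\Lambda\ge Z_\nu\min\Theta>1$ for large $\beta$. ∎

For a kernel, $w_\nu$ is the convolution of $\Theta*\nu$ with an even probability measure. Given such $\Theta$ and $U$, only the condition on its maximizer needs checking.

## B Proofs of Theorems 1 and 3

### B.1 Reduction to a finite spin system

Take $r=n-1$. Identify $\mathbb T^r$ with $\{x\in\mathbb T^n:x_n=0\}$, and its frequencies with $\{k\in\mathbb Z^n:\sum_ik_i=0\}$. We write $|x|$ for the norm of a representative in $[-\pi,\pi]^n$.

Given symmetric weights $a_{ij}>0$, define
$$H(x)=\sum_{i\ne j}a_{ij}\cos(x_i-x_j),\qquad Q_\tau(k)=\frac\tau2|k|^2+\sum_{i<j}k_ik_j\log a_{ij}.$$
For large $\tau$, the form $Q_\tau$ is positive definite. Let $Q$ be any quadratic form on the frequencies whose coefficients are within $e^{-\tau}$ of those of $Q_\tau$.

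We have $Q_\tau(e_i-e_j)=\tau-\log a_{ij}$. Every other nonzero frequency has $|k|^2\ge4$ and $Q(k)\ge(\tau/2-C)|k|^2$. Thus, for fixed $p\ge1$ and $\tau\to\infty$,
$$e^{-pQ(e_i-e_j)}=e^{-p\tau}\big(a_{ij}^p+o(1)\big),\qquad\sum_{|k|^2\ge4}|k|^2e^{-pQ(k)}=O(e^{-2p\tau}).\tag{4}$$
In particular, the periodized Gaussian with $\hat\Theta=e^{-Q}$ satisfies
$$e^{\tau}(\Theta-1)\to H\quad\text{uniformly.}\tag{5}$$

**Lemma 3.** *Let $p=1+\theta^2$. Suppose that the weights and a point $y\in\mathbb T^r$ satisfy:*

*(A) the minimizers of $H$ are exactly $\pm y$;*

*(B) $\sum_{i\ne j}a_{ij}^p\cos(y_i-y_j)\,|z_i-z_j|^2>0$ for every nonconstant $z\in\mathbb C^n$.*

*Then the hypotheses of Lemma 2 hold in dimension $r$ for the Gaussian kernel, the noise $\mathcal N(0,\theta^{-2}I_r)$ and some rational $L$.*

*Proof.* Rational matrices are dense, so we can choose an invertible rational $L$ such that $Q(k)=|L^\top k|^2/(2\theta^2)$ is as close to $Q_\tau$ as required. Then $\hat\Theta=e^{-Q}$, and (3) gives $\hat w_\nu=e^{-pQ}\hat\nu$.

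Apply (B) to $z_j=e^{ix_j}$, where $z_n=1$. This gives a constant $b>0$ with
$$\sum_{i\ne j}a_{ij}^p\cos(y_i-y_j)\big(1-\cos(x_i-x_j)\big)\ge b|x|^2\quad\text{for all }x.$$
Let $U$ be a small closed symmetric neighborhood of $\pm y$. For $\nu\in\mathcal P_U$, the coefficient $\hat\nu(e_i-e_j)$ is uniformly close to $\cos(y_i-y_j)$. Since $1-\cos(k\cdot x)\le|k|^2|x|^2/2$, we can fix $U$ so that the last display holds with $\hat\nu(e_i-e_j)$ in place of $\cos(y_i-y_j)$ and with $b/2$ in place of $b$.

By (4), uniformly in $\nu\in\mathcal P_U$ and $x$,
$$w_\nu(0)-w_\nu(x)=\sum_ke^{-pQ(k)}\hat\nu(k)\big(1-\cos(k\cdot x)\big)\ge e^{-p\tau}\big(b/2-o(1)\big)|x|^2 .$$
For large $\tau$, the only maximizer is therefore $0$. By (5) and (A), the minimizers of $\Theta$ lie in the interior of $U$. ∎

To check (A), we use the eigenvector argument of Luttinger and Tisza [1946]. Let $A$ be a real symmetric matrix with off-diagonal entries $a_{ij}$. Then $H(x)=z^*Az-\operatorname{tr}A$ for $z=e^{ix}$, and $|z|^2=n$.

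Suppose that the lowest eigenspace of $A$ is spanned by $e^{\pm iy}$, and that $e^{2iy_j}$ takes at least three values. The minimizers are then the vectors $ue^{iy}+ve^{-iy}$ whose entries all have modulus one. This forces $\operatorname{Re}(u\bar v e^{2iy_j})$ to be constant in $j$. Three points of a circle are not collinear, so $uv=0$, and (A) follows.

### B.2 Proof of Theorem 1

**Large $\theta$.** Let $n=9$ and $y_j=2\pi j/9$. Set $a_{ij}=1,5,4,4$ when the cyclic distance between $i$ and $j$ is $1,2,3,4$, and give $A$ the diagonal $4$.

The constant mode has eigenvalue $32$. The Fourier mode $l\ne0$ has eigenvalue
$$4\big(\cos(2\pi l/9)-3/4\big)^2-17/4,$$
which is smallest exactly for $l=\pm1$. This gives (A). The bonds of weight $5$ form a cycle through all nine vertices, and on them $\cos(y_i-y_j)=\cos(4\pi/9)>0$. They dominate the sum in (B) when $p$ is large.

**Arbitrary $\theta$.** Take the vertex set $\mathbb Z_5\times\{1,\dots,q\}^2$, so that $n=5q^2$, and let $y_{(g,u)}=2\pi g/5$. Label the vertices so that $y_n=0$. Let $C_1$ and $C_2$ be the adjacency matrices of cyclic distance $1$ and $2$ on $\mathbb Z_5$. Let $S_{uv}\in\{0,1,2\}$ count the coordinates in which $u$ and $v$ agree. The matrix $S$ has eigenvalue $2q$ on the constants, and eigenvalues $q$ and $0$ on their orthogonal complement. Writing $\mathbf J$ for an all-ones matrix, set
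$$A=\mathbf J_n+C_2\otimes\mathbf J_{q^2}+\frac q8\,C_1\otimes S .$$

On vectors that do not depend on $u$, the mode $l\ne0$ of $\mathbb Z_5$ has eigenvalue
$$q^2\big(2\cos(4\pi l/5)+\tfrac12\cos(2\pi l/5)\big).$$
This is below $-q^2$ for $l=\pm1$ and positive for $l=\pm2$. The constant mode has a positive eigenvalue. All remaining eigenvalues have modulus at most $q^2/4$. This gives (A).

For (B), the coefficient $a_{ij}^p\cos(y_i-y_j)$ is:

- positive when the two values of $g$ agree;
- at least $0.3\,(q/8)^pS_{uv}$ when they are at distance one;
- at least $-2^p$ when they are at distance two.

On vectors orthogonal to the constants, the Laplacian $4qI-C_1\otimes S$ is at least $2q$, and the Laplacian of the complete graph equals $5q^2$. For such $z$, the sum in (B) is at least
$$2|z|^2\big[0.6\,q\,(q/8)^p-5\cdot2^pq^2\big].$$
Since $p>1$, this is positive for large $q$. The sum does not change when a constant is added to $z$, so (B) holds.

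**Amplification.** In both cases, Lemmas 2 and 3 give a pattern $\nu$ of cost $\Lambda>1$ in dimension $r=n-1$, for all large $\beta$. Let $d\ge d_0:=r$ and $\kappa=\lfloor d/r\rfloor\ge d/(2r)$. Use $\kappa$ diagonal copies of $L$, padded with zero columns, and the measure $\nu^{\otimes\kappa}$.

The noise, the kernel and the function $s^\beta$ all respect products. Hence the new functions $w$ and $g$ are tensor powers of the old ones, and $\nu^{\otimes\kappa}$ is a pattern of cost $\Lambda^\kappa$. Lemma 1 gives $\alpha=1/(1+\Lambda^{\kappa/\beta})$. This proves (a) and (b), with $c=\log\Lambda/(2r\beta)$.

**The plane.** Let $n=3$, $a_{12}=1$ and $a_{13}=a_{23}=2\cos(\pi/5)$. Up to a constant,
$$H(x)=\big|e^{ix_1}+e^{ix_2}+2\cos(\pi/5)\big|^2,$$
so its minimizers are $\pm y$, where $y=(4\pi/5,-4\pi/5)$. The vectors $k^1=(1,-1)$ and $k^2=(1,-2)$ form a basis of $\mathbb Z^2$, and $\cos(k^i\cdot y)=\cos(2\pi/5)>1/4$.

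Choose a closed symmetric neighborhood $U$ of $\pm y$ on which both cosines exceed $1/4$. By (5), fix $\tau$ so that the minimizers of the density with $\hat\Theta=e^{-Q_\tau}$ are interior to $U$. For an integer $R$, define $L$ by $L^\top k^i=Re_i$. Choose the Gaussian $\xi$ so that $L\xi$ has Fourier transform $e^{-Q_\tau}$.

Use the coordinates $s_i=k^i\cdot x\in[-\pi,\pi]$ on $\mathbb T^2$. The kernel multiplies the frequency $j_1k^1+j_2k^2$ by $e^{-R^2|j|^2/2}$. The four frequencies with $|j|=1$ have $\hat\Theta\hat\nu$ positive and bounded below. Thus, for some $b>0$ independent of $R$ and $\nu$,
$$w_\nu(0)-w_\nu(x)\ge\big(be^{-R^2/2}-O(e^{-R^2})\big)|s|^2 .$$
For large $R$, Lemmas 1 and 2 give (c). ∎

### B.3 Proof of Theorem 3

Suppose that $G\in\mathcal G_h$ has the same Fourier coefficients as $m$ at all $|k|\le1/h$, in each room. Then for every other $G'\in\mathcal G_h$,
$$\int m\log(G/G')=\int G\log(G/G')>0 ,$$
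so $G=D_hm$. It therefore suffices to match these coefficients.

Use the weights with $n=9$, and set $\sigma^2/2=\tau-\log4.5$. Choose a rational $L$ such that $Q(k)=\sigma^2|L^\top k|^2/2$ is within $e^{-\tau}$ of $Q_\tau$. For large $\tau$, the nonzero frequencies with $|L^\top k|\le1$ are exactly $\pm k_e$, where $k_e=e_i-e_j$ runs over the nine bonds of weight $5$.

Take $U$ around $\pm y$ so small that $\hat\nu(k_e)\ge1/10$ on $\mathcal P_U$. This is possible because $\cos(4\pi/9)>1/10$. The moments $v_e=\hat\Theta(k_e)\hat\nu(k_e)$ then lie between two fixed positive multiples of $e^{-\tau}$.

Consider the densities proportional to $\exp\sum_eb_e\cos(k_e\cdot x)$. The map from $b$ to their nine cosine moments vanishes at $0$ and has derivative $I/2$ there. By the inverse function theorem, for large $\tau$ the moments $v$ are matched by
$$b=2v+O(|v|^2).$$
This vector depends continuously on $\nu$ and has positive entries. Let $w_\nu$ be the corresponding density. The sine moments match by evenness. Since the nine bonds connect all vertices, $0$ is the only maximizer of $w_\nu$. With (5), this verifies the hypotheses of Lemma 2.

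Both $w_\nu\circ\phi_h$ and $(\Theta*\nu)\circ\phi_h$ have their frequencies in $L^\top\mathbb Z^r/h$. They therefore agree at all frequencies of norm at most $1/h$, and $\log w_\nu\circ\phi_h$ has only such frequencies. These two properties persist under tensor powers and under positive weights on the rooms. So the estimate used in Lemma 1 is the maximum likelihood estimate, and the amplification step applies unchanged. ∎

## C Proof of Theorem 2

We use stripes: $r=1$ and $L=k^\top$ for a nonzero rational vector $k$. Any positive even continuous density $\Theta$ on $\mathbb T$ can be realized. Draw $s\in[-\pi,\pi]$ with density $\Theta$, and let $\xi$ be $sk/|k|^2$ plus an independent uniform vector in the unit ball of $k^\perp$. We take $U=[-\pi/3,\pi/3]$, so that $\hat\nu(1)\ge1/2$ on $\mathcal P_U$.

**Case 1: $\hat\rho$ takes a negative value.** By continuity, $\hat\rho(k)<0$ at a rational $k$. Let $\Theta(s)=1-\frac12\cos s$. Then $w_\nu(s)=1-\frac12\hat\rho(k)\hat\nu(1)\cos s$ has its only maximum at $0$, and Lemmas 1 and 2 apply.

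**Case 2: $\hat\rho\ge0$.** We first find $k\neq0$ and an even integer $J\ge2$ with
$$\hat\rho(k)>\frac{12}J\sum_{j=1}^{J-1}j^2\hat\rho(jk).\tag{6}$$
Choose $a>0$ such that $\hat\rho>0$ on $\{|k|\le2a\}$. If $|k|^2\hat\rho(k)\to0$, then (6) holds for any nonzero $k$ in this ball and all large $J$.

Suppose instead that $\rho$ is bounded and $d\ge2$. The bound $\int\hat\rho(k)e^{-\epsilon|k|^2}dk\le(2\pi)^d\|\rho\|_\infty$ shows that $\hat\rho$ is integrable. Moreover,
$$\int_{a<|k|<2a}\sum_{j\ge1}j\hat\rho(jk)\,dk=\int\hat\rho(k)\sum_{|k|/(2a)<j<|k|/a}j^{1-d}\,dk\le2\int\hat\rho<\infty .$$
So $\sum_jj\hat\rho(jk)<\infty$ for some $k$ in the annulus. For this $k$, the right side of (6) tends to zero by dominated convergence. In both situations, (6) is an open condition once $J$ is fixed, so we may take $k$ rational.

Consider the normalized Fejér kernel
$$\Phi(s)=\Big(\frac{\sin(Js/2)}{J\sin(s/2)}\Big)^2=\frac1J+\frac2J\sum_{j=1}^{J-1}\Big(1-\frac jJ\Big)\cos js .$$
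Since $J$ is even, $|\sin(Js/2)|\le(J/2)|\sin s|$. Hence $1-\Phi(s)\ge(1-\cos s)/2$. The density
$$\Theta(s)=\frac{5+\cos s-3\Phi(s)}{5-3/J}$$
is therefore positive, with its only minimum at $0$.

Using (3) and $1-\cos js\le j^2(1-\cos s)$, we get for $\nu\in\mathcal P_U$
$$(5-3/J)\big(w_\nu(0)-w_\nu(s)\big)\ge(1-\cos s)\Big[\frac{\hat\rho(k)}2-\frac6J\sum_{j=1}^{J-1}j^2\hat\rho(jk)\Big].$$
The bracket is positive by (6). Lemmas 1 and 2 finish the proof. ∎

## D Proof of Theorem 4

**(iii) implies (i).** Let $m$ be a bounded density and $w=K_hm$. For $\lambda>0$, let $R_\lambda$ have Fourier multiplier $(1+\lambda)/(1+\lambda+\psi(hk))$. It is convolution with the law of a symmetric vector $Z$, namely $h$ times the Lévy process at an exponential time of rate $1+\lambda$. Comparing multipliers gives
$$R_\lambda m-w=\lambda(w-R_\lambda w).$$
By symmetry of $Z$ and monotonicity of $f$,
$$\int f(w)(w-R_\lambda w)=\frac12\,\mathbb E\int\big[f(w(x))-f(w(x+Z))\big]\big[w(x)-w(x+Z)\big]dx\ge0 .$$
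As $\lambda\to\infty$, $R_\lambda m\to m$ in $L^2$. Hence $\int f(w)(m-w)\ge0$.

Since $K_h$ is self-adjoint, it follows that
$$\int\big(f(w)-f(m_t^*)\big)(w-m)\le\int f(m_t^*)(m-K_hm)\le\|f(m_t^*)-K_hf(m_t^*)\|_\infty .$$
Take $m=m_t^\pi$, sum over $t$, and add (1). This gives (2).

**(i) implies (ii).** In the situation of (ii), the right side of (2) vanishes. Since $f$ is strictly increasing, $G\equiv1$.

**(ii) implies (iii).** We first prove a maximum principle.

*Claim.* Let $u$ be a real trigonometric polynomial on $\mathbb R^d$ with rational frequencies and no constant term. If $\rho*u$ attains its maximum at $0$, then $u(0)\ge0$.

Suppose that $u(0)<0$. Choose $h$ such that $u(x/h)$ is defined on $\mathbb T^d$, and small enough that $\hat\rho(he_i)>0$ for all $i$. For small $\delta>0$, the function
$$v(x)=u(x/h)+\delta\sum_i\cos x_i$$
has mean zero and $v(0)<0$, and $0$ is the only maximizer of $K_hv$. Multiply $v$ by a positive constant so that $|v|\le1/2$. The normalized density $(1+K_hv)^\beta$ concentrates at $0$ as $\beta\to\infty$. Hence, for some $\beta$ and $\epsilon>0$,
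$$\epsilon+\int v\,(1+K_hv)^\beta<0 .$$

Consider the game with one room, one step, $f(s)=s^\beta$ and two actions. The first is free and leads to the density $1$. The second costs $\epsilon$ and leads to the density $1+v$. The first action is a true equilibrium, so $m^*\equiv1$. By the last display, the second is a $K_h$-equilibrium, and its estimate is not constant. This contradicts (ii) and proves the claim.

*The transform $\hat\rho$ is positive.* Otherwise it has a zero $k_0$. Choose an integer $j$ with $\hat\rho(k_0/j)>0$. For rational $k$ near $k_0/j$, we have $\hat\rho(k)>2j^2|\hat\rho(jk)|$. Let $u(z)=\cos(k\cdot z)-2\cos(jk\cdot z)$. The inequality $1-\cos js\le j^2(1-\cos s)$ shows that $\rho*u$ is maximal at $0$. But $u(0)=-1$, contrary to the claim.

*The function $\psi=1/\hat\rho-1$ is a Lévy exponent.* Take distinct rational vectors $k_i$ and real numbers $b_i$ with $\sum_ib_i=0$. Put
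$$u(z)=-\sum_{i\ne j}\frac{b_ib_j\cos((k_i-k_j)\cdot z)}{\hat\rho(k_i-k_j)} .$$
Then $\rho*u(z)=\sum_ib_i^2-|\sum_jb_je^{ik_j\cdot z}|^2$ is maximal at $0$. The claim gives
$$\sum_{i,j}b_ib_j\,\psi(k_i-k_j)=\sum_{i,j}\frac{b_ib_j}{\hat\rho(k_i-k_j)}\le\sum_ib_i^2 .$$

Now let the $k_i$ be arbitrary. Replace each by $N$ distinct nearby rational vectors with coefficients $b_i/N$, and let these converge to $k_i$. By continuity, the same inequality holds with right side $N^{-1}\sum_ib_i^2$. Letting $N\to\infty$ gives $\sum_{i,j}b_ib_j\psi(k_i-k_j)\le0$.

Schoenberg's theorem states that if a real even continuous function with $\psi(0)=0$ satisfies this inequality whenever $\sum_i b_i=0$, then $e^{-t\psi}$ is a characteristic function for every $t>0$ [Berg and Forst, 1975, §7]. This is (iii). ∎

## E Proof of Proposition 6

**The noise-free game.** An equilibrium is a law of paths $(\bar x_0,\dots,\bar x_T)$ with $\bar x_0\sim\mu_0$ and with continuous densities $m_t$ for $t\ge1$. We require that almost every path minimize
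$$\sum_{t=0}^{T-1}\big[c_t(\bar x_t,\bar x_{t+1})+\Lambda m_{t+1}(\bar x_{t+1})^\beta\big]\tag{7}$$
among paths with the same starting point. The computation behind (1) shows that the densities are unique.

For existence, restrict $\bar x_1,\dots,\bar x_T$ to a uniform finite grid. Let $m_t$ be the density of $\bar x_t$ with respect to the uniform law on that grid. Minimize the expected running cost plus the sum over $t$ of the grid averages of $\Lambda m_t^{\beta+1}/(\beta+1)$. A minimizer exists by compactness. Its first-order condition says that almost every path is optimal for the prices $p_t=\Lambda m_t^\beta$.

Let $\omega$ be a common bounded modulus of continuity of the $c_t$. If $m_t(y)>0$, changing $y$ to $y'$ in an optimal path gives
$$p_t(y)\le p_t(y')+2\omega(\operatorname{dist}(y,y')).$$
If $m_t(y)=0$, this inequality is trivial. Also $\min p_t\le\Lambda$. So the prices are bounded and equicontinuous, uniformly in the grid.

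Along a subsequence of finer grids, the prices converge uniformly and the path laws converge weakly. The limit law has continuous densities $(p_t/\Lambda)^{1/\beta}$. Its expected cost equals the expected minimum of (7), since both quantities pass to the limit. It is therefore an equilibrium.

**Part 1.** Let $\nu$ be the pattern of cost $\Lambda$ constructed for Theorem 1 or 2, and write $m=m^\Lambda$. Place $\nu^h$ in every room, with total mass one. Cut the rooms into half-open cubes of side $2\pi Nh$. This is a period of $\nu^h$, so all cubes have the same mass.

Define $\pi_h$ as follows. Draw a noise-free equilibrium path from $x_0$. Then draw $y_t$ from $\nu^h$ conditioned on the cube containing $\bar x_{t+1}$. The law of $y_t$ is $\bar m_{t+1}\nu^h$, where $\bar m_{t+1}$ is the cube average of $m_{t+1}$. These averages converge uniformly to $m_{t+1}$, and the state laws converge weakly to $m^\Lambda$.

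After rescaling space by $h$, the measure $\nu^h$ becomes a multiple of a fixed periodic measure. The noise density is bounded, with compact support or Gaussian tails. Uniform continuity of $m_t$ therefore gives
$$m_t^{\pi_h}=m_t\cdot(\Theta*\nu)\circ\phi_h+o(1)$$
in the uniform norm. The periodic factor is bounded and $\rho$ is integrable, so also
$$K_hm_t^{\pi_h}=m_t\cdot w_\nu\circ\phi_h+o(1).$$
The expected congestion cost of a target $y$ at step $t$ is thus $m_{t+1}(y)^\beta g_\nu(\phi_h(y))+o(1)$, uniformly in $y$. This is at least $\Lambda m_{t+1}(y)^\beta-o(1)$, with equality up to $o(1)$ on the support of $\nu^h$.

Under any policy, replacing $x_t$ by $y_{t-1}$ in the running costs for $t\ge1$ changes their expectation by a uniform $o(1)$. So every policy costs at least the expected minimum of (7), up to $o(1)$, and $\pi_h$ attains this value up to $o(1)$. Its measured exploitability tends to zero.

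**Part 2.** Repeat the construction with $\Lambda=1$ and with $\nu$ uniform. The resulting policies have densities $u^h\to m^1$ uniformly, and the same argument shows that their true exploitability tends to zero. Let $m^{*,h}$ be the densities of a true equilibrium. For $a,b\ge0$ and $\beta\ge1$, we have $(a^\beta-b^\beta)(a-b)\ge|a-b|^{\beta+1}$. So (1) with $G=u^h$ gives
$$\sum_t\int|u_t^h-m_t^{*,h}|^{\beta+1}\to0 .$$
Hence $m^{*,h}\to m^1$ in $L^{\beta+1}$. ∎
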